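# Breakdown of the Self-Updating Process under Well-Placed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-updating process (SUP), or blurring mean shift, is valued for its resistance to noise. We show that this resistance fails when the noise is well placed. Suppose that the proximity function is continuously differentiable and has finite range $r$. Let $P$ be the largest number of points at mutual distances at least $r$ in the convex hull of the data. For any data in any dimension, $P-1$ added points can put any two given subjects into one cluster. This bound does not depend on the sample size $N$ and is sharp: for two point masses it is exactly the number that defeats single linkage. If $P\ge2$ is fixed, $2P-3$ added points can gather all but $o(N)$ subjects into one cluster. For the discontinuous proximity function of Chen and Shiu, in dimension at least three, an arbitrarily small proportion of noise can merge nearly all of two spherical clusters of radius at most $r/4$, however far apart they are. The noise points follow the same updating rule as the data, and their positions come from fixed point theorems.

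KEY WORDS: clustering, blurring mean shift, robustness, breakdown, fixed point theorem.

## 1. Introduction

Data to be clustered often contain points that belong to no group. A basic requirement on a clustering method is that a few such points should not destroy large and well separated groups. Hennig (2008) developed requirements of this kind into a theory of robustness for cluster analysis.

The two classical types of methods differ in this respect. Among hierarchical methods, single linkage joins two groups of any size through a thin chain of points, and Biggio et al. (2014) turned this weakness into a practical attack. Among methods that optimize a criterion, k-means withstands the addition of a small set of points when the data are sufficiently clusterable (Ackerman et al., 2013).

Chen and Shiu (2007) proposed a method of another type, the self-updating process. Every subject moves repeatedly to a weighted average of the subjects within distance $r$. The method is closely related to blurring mean shift (Cheng, 1995) and to the opinion model of Hegselmann and Krause (2002). It made no mistake in 400,000 simulated noisy data sets, and resistance to noise has since been regarded as one of its main strengths (Chen et al., 2014; Shiu and Chen, 2016). There is a natural explanation: in one step, $k$ noise points move a compact cluster of $m$ subjects by only $O(k/m)$.

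The process, however, is run until it converges. Convergence is well understood (Chen, 2015; Yamasaki and Tanaka, 2024), but much less is known about the effect of noise on the limit. The closest result we know is Theorem 2 of Blondel et al. (2009), for constant weights on the line. They determined when a single added agent of negligible weight can draw two clusters together. This can happen only at distances below $2r$, since the agent must see both clusters. Strategic agents, as in Kurz (2015), have a longer reach, but they are repositioned at every step.

In this paper the noise is placed once and then left to the algorithm. We show that no separation is large enough to be safe.

Our first two results assume a continuously differentiable proximity function of range $r$, and hold for arbitrary data in any dimension. Let the data lie in a compact convex set with $r$-packing number $P\ge2$. Then any $q\ge2$ subjects can be merged by $P+q-3$ noise points (Theorem 1), and all but $o(N)$ subjects by $2P-3$ noise points (Theorem 2).

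The third result covers the sharply truncated function used by Chen and Shiu. In dimension at least three, take two clusters of radius at most $r/4$ that are symmetric about a common axis and put no mass on it. An arbitrarily small proportion of noise can merge nearly all of a large sample from them (Theorem 3). All three results concern the worst placement of the noise.

Section 2 recalls the algorithm and Section 3 gives two examples. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 discusses what remains open.

## 2. Algorithm

The idea of the paper can be pictured as follows. Two crowds stand far apart, with a line of a few people between them. While the line is unbroken it pulls the crowds together, very slowly. Usually the line breaks almost at once. But it breaks in different places for different starting positions, and between these possibilities there should be a starting position for which it never breaks. This kind of reasoning goes back to Ważewski (1947).

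The algorithm is the following.

1. Start from subjects $X_1^{(0)},\dots,X_n^{(0)}\in R^p$.

2. Update all of them by
$$X_i^{(t+1)}=\frac{\sum_j f(|X_i^{(t)}-X_j^{(t)}|)\,X_j^{(t)}}{\sum_j f(|X_i^{(t)}-X_j^{(t)}|)},\tag{1}$$
where $|\cdot|$ is the Euclidean norm.

3. Put $i$ and $j$ in the same cluster if $|X_i^{(t)}-X_j^{(t)}|\to0$.

**Definition 1.** *Let $f:[0,\infty)\to[0,1]$ be nonincreasing, with $f(0)=1$, $f>0$ on $[0,r)$ and $f=0$ on $(r,\infty)$. We call $f$ smooth if it is continuously differentiable on $[0,\infty)$. We call $f$ sharply truncated if it is continuous on $[0,r]$, $f(r)>0$, and $f(u)<1$ for $u>0$.*

The functions $(1-u^2/r^2)_+^a$ with $a>1$, of the form used by Chen et al. (2014), are smooth. The function of Chen and Shiu,
$$f(u)=e^{-u/\lambda}\ \ (u\le r),\qquad f(u)=0\ \ (u>r),\tag{2}$$
is sharply truncated. It becomes smooth if its jump is rounded off over an arbitrarily short interval.

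We also run the process on a probability distribution $\mu_0$ of subjects. Put
$$d_t(x)=\int f(|x-y|)\,d\mu_t(y),\qquad \Phi_t(x)=\frac1{d_t(x)}\int y\,f(|x-y|)\,d\mu_t(y),$$
and let $\mu_{t+1}$ be the image of $\mu_t$ under $\Phi_t$. The denominator is positive on the support of $\mu_t$. For an empirical distribution this is (1). The *mass* of a group of subjects is its probability, and $x$ *sees* $y$ if $f(|x-y|)>0$. A closed convex set that contains all subjects contains them at all later times.

## 3. Examples

**Example 1.** Let $f$ be smooth, and let the data consist of any positive numbers of subjects at two points a distance $D$ apart. Add $k<\lfloor D/r\rfloor$ noise points anywhere in $R^p$. Their projections cut the segment between the two points into at most $k+1$ pieces, one of which has length at least $r$. So an empty open slab of width $r$ separates the two groups. No subject sees across it, and it stays empty.

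Hence at least $\lfloor D/r\rfloor$ noise points are needed to merge the groups. Theorem 1 shows that this many are enough. It is also exactly the number needed by single linkage when points closer than $r$ are linked. For instance, two clusters of a billion subjects each, at distance $10.5r$, can be merged by ten points.

**Example 2.** Use (2) with $r=4$ and $\lambda=1$, the values in the noise experiment of Chen and Shiu. In $R^3$, take a mixture of two spherical normal distributions with standard deviation $1/2$, each truncated at two standard deviations. Let the centers be at any distance of at least 8. Without noise, SUP recovers the two groups exactly. By Theorem 3, for every sufficiently small $\varepsilon>0$ there is a noise density such that, with a proportion $\varepsilon$ of noise, one cluster contains 99% of a large sample.

## 4. Merging

From now on we rescale so that $r=1$. Let $K$ be a compact convex set, and let $P$ be the largest number of points of $K$ at mutual distances at least 1. Fix a closed ball $B$ of radius $R$ about the origin that has $K$ in its interior. Divide $B$ into $M$ cells of diameter at most $1/2$.

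**Definition 2.** *The activity at time $t$ is*
$$I_t=\iint f(|x-y|)\,|x-y|^2\,d\mu_t(x)\,d\mu_t(y).$$
*The time $t$ is $\delta$-quiet if $I_t\le\delta$.*

The first lemma rests on the known energy function of the process (Cheng, 1995; Blondel et al., 2009; Yamasaki and Tanaka, 2024).

**Lemma 1.** *For either kind of $f$, there is $C_0$ such that $\sum_t I_t^2\le C_0$ for every $\mu_0$ on $B$. In particular, all but at most $C_0/\delta^2$ times are $\delta$-quiet.*

*Proof.* The function $F(v)=\int_v^\infty f(\sqrt{v'})\,dv'$ is convex, with subgradient $-f(\sqrt v)$. Put $E_t=\iint F(|x-y|^2)\,d\mu_t\,d\mu_t\in[0,1]$ and $\Delta_x=\Phi_t(x)-x$. Writing $f$ for $f(|x-y|)$, we have $\int f\,(y-x)\,d\mu_t(y)=d_t(x)\Delta_x$. Convexity and symmetry give
$$\begin{aligned}E_{t+1}-E_t&\ge\iint f\,\big(|x-y|^2-|x-y+\Delta_x-\Delta_y|^2\big)\\&=4\int d_t(x)|\Delta_x|^2-\iint f\,|\Delta_x-\Delta_y|^2=\iint f\,|\Delta_x+\Delta_y|^2.\end{aligned}$$
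On a cell $A$,
$$\int_A\int_A|\Delta_x+\Delta_y|^2\ge2\mu_t(A)\int_A|\Delta_x|^2\ge2\Big(\int_A|\Delta_x|\Big)^2.$$
Summing over the cells gives $E_{t+1}-E_t\ge 2f(1/2)M^{-1}(\int|\Delta_x|)^2$. Finally, $I_t=-2\int d_t(x)\,\Delta_x\cdot x\le2R\int|\Delta_x|$. □

In the rest of this section $f$ is smooth and samples are finite. The constants in the next two lemmas do not depend on the sample or its size.

**Lemma 2.** *For $\sigma,w\in(0,1)$ there is $T_1$ with the following property. Every process started in $K$ has a time $t\le T_1$ at which at most $P$ disjoint groups, each of diameter at most $\sigma$, carry mass greater than $1-w$.*

*Proof.* The activity is a weakly continuous function on the compact space of distributions on $K$. If it vanishes, distinct points of the support are at least 1 apart, so there are at most $P$ of them. For every nearby distribution, the open balls of radius $\sigma/2$ about these points have mass greater than $1-w$. By compactness, the conclusion therefore holds at all $\delta$-quiet times for some $\delta>0$. Apply Lemma 1. □

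**Lemma 3.** *For $w>0$ there is $\sigma(w)\in(0,1)$ with the following property. In any process in $B$, if a group $G$ of mass at least $w$ has diameter at most $\sigma(w)$ at time $t_1$, then its diameter at each time $t\ge t_1$ is at most $2^{-(t-t_1)}$.*

*Proof.* Put $\Lambda=\max|f'|$ and
$$\psi(u)=\frac2w\,u|f'(u)|+\frac{4\Lambda}{w^2}\,uf(u).$$
This function is continuous and vanishes at 0 and on $[1,\infty)$. Hence $\psi(u)\le\frac18+Cu^2f(u)$ for some $C>0$. Choose $\sigma_1\in(0,1)$ such that $f(\sigma_1)\ge1/2$ and $\psi$ varies by at most $1/8$ on intervals of length $\sigma_1$.

Suppose that $G$ has diameter at most $\sigma_1$ at time $t$. On its convex hull, $d_t\ge w/2$. Along a segment of the hull with unit direction $e$, the map $\Phi_t$ is Lipschitz, and except at finitely many points
$$\partial_e\Phi_t(x)=\frac1{d_t(x)}\int\partial_e f(|x-y|)\,(y-\Phi_t(x))\,d\mu_t(y).$$
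Using $|y-\Phi_t(x)|\le|y-x|+|x-\Phi_t(x)|$, we get
$$|\partial_e\Phi_t(x)|\le\int\psi(|x-y|)\,d\mu_t(y).$$
Thus one step multiplies the diameter of $G$ by at most $A=\max(1,\max\psi)$.

Now let $\delta=w/(4C)$. If $t$ is $\delta$-quiet, some $x_0\in G$ satisfies $\int f(|x_0-y|)|x_0-y|^2d\mu_t(y)\le\delta/w$. Then $|\partial_e\Phi_t|\le\frac18+\frac18+C\delta/w=\frac12$ on the hull, and the diameter is at least halved.

At most $S=C_0/\delta^2$ times are not $\delta$-quiet. Take $\sigma(w)=\sigma_1(2A)^{-S}$. By induction, the diameter at time $t$ is at most $\sigma_12^{-(t-t_1)}$. □

We now place the noise. Let $N$ subjects in $K$ be given, and choose $q\ge2$ of them. Take a continuous path $\gamma:[0,1]\to K$ that visits them at parameters $0=v_1<\dots<v_q=1$. For $s$ in the simplex
$$0=s_0\le s_1\le\dots\le s_k\le s_{k+1}=1,$$
add noise points at $\gamma(s_1),\dots,\gamma(s_k)$. Call the numbers $v_j$ and $s_i$ *marks*. Each mark carries a subject, and subjects with equal marks have identical trajectories.

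Fix a time $T$. For $0\le i\le k$, let $L_i(s)$ be the length of the polygon joining, in order, the positions at time $T$ of the subjects with marks in $[s_i,s_{i+1}]$.

**Lemma 4.** *For every $T$ there is $s$ such that $L_i(s)=3^iL_0(s)$ for all $i$.*

*Proof.* Positions at time $T$ are continuous in $s$. When two marks cross, their subjects coincide, so $L_i$ is continuous as well. It vanishes where the barycentric coordinate $s_{i+1}-s_i$ vanishes.

Let $A_i$ be the closed set on which $3^{-i}L_i=\max_j3^{-j}L_j$. On any face of the simplex, the maximum is attained at an index belonging to that face. So each face is covered by the sets $A_i$ indexed by its vertices. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets with this property have a common point. □

Let $k\ge P+q-3$, $n=N+k$ and $\sigma=\sigma(1/n)$. Apply Lemma 2 with $w=1/n$, so that its groups include every subject. By Lemma 3, for every $s$, the subjects at a time $T\ge T_1$ form at most $P$ groups of diameter at most $\theta=2^{-(T-T_1)}$. Take $s$ from Lemma 4.

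At most $q-2$ of the $k+1$ intervals $[s_i,s_{i+1}]$ have a mark in their interior. For each of the others, $L_i$ is the distance between two subjects, and we draw an edge between their groups. This gives at least $P$ edges on at most $P$ vertices. So there is a cycle, possibly a loop or a double edge.

Let $i$ be the largest index in the cycle. The triangle inequality around the cycle gives
$$L_i\le\sum_{j<i}L_j+P\theta\le\tfrac12L_i+P\theta .$$
Hence $L_0\le L_i\le2P\theta$, and the whole polygon has length at most $3^{k+1}P\theta$. For large $T$ this is less than $\sigma$. By Lemma 3, the chosen subjects then end in one cluster. Their diameter at time $T$ stays below $\sigma$ if the noise points are moved slightly. We have obtained our first theorem.

**Theorem 1.** *Let $f$ be smooth. For any finite data set in $K$, any $q\ge2$ of its subjects, and any $k\ge P+q-3$, there are $k$ points of $K$ whose addition puts these $q$ subjects into one cluster. All sufficiently close choices of the $k$ points have the same effect.*

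For a segment of length $D$ we have $P=\lfloor D\rfloor+1$. Example 1 therefore shows that the bound $P-1$ for two subjects is sharp.

To merge almost all subjects, we need groups that no placement of the noise can split. Let $X_i^{(t)}$ and $d_t$ refer to the process without noise. Let $e_i(t)$ be the distance by which $k$ added points change the position of subject $i$ at time $t$. A subject in a cell $A$ has $d_t\ge f(1/2)\mu_t(A)$, so
$$\mu_t\{d_t<\kappa\}\le M\kappa/f(1/2).\tag{3}$$

**Lemma 5.** *Fix $k$, $T_1$ and $\kappa>0$. As $N\to\infty$, $\max_{t\le T_1}e_i(t)\to0$, uniformly over data and noise in $K$ and over subjects with $d_t(X_i^{(t)})\ge\kappa$ for all $t\le T_1$.*

*Proof.* Let $e(t)$ be the average of $e_i(t)$ over all $N$ subjects. Divide the numerator and denominator of (1) by $N$. Since $f$ is Lipschitz, the noise changes each of them by $O(e_i(t)+e(t)+k/N)$. The perturbed quotient lies in $K$, and so
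$$e_i(t+1)\le C\,\frac{e_i(t)+e(t)+k/N}{d_t(X_i^{(t)})}.\tag{4}$$
Use (4) where $d_t\ge\xi$, and use (3) and $e_i\le2R$ elsewhere. With $\xi=(e(t)+k/N)^{1/2}$, this gives $e(t+1)\le C'(e(t)+k/N)^{1/2}$. Since $e(0)=0$, we have $e(t)\to0$ uniformly for $t\le T_1$. The lemma follows from (4) by induction. □

Let $P\ge2$, $k=2P-3$ and $\eta\in(0,1)$. Put $w=\eta/(P+2)$ and $\sigma=\sigma(w/2)$. Apply Lemma 2, with diameter $\sigma/2$, to the process without noise. It gives at most $P$ groups at some time $t_1\le T_1$.

By (3), we can choose $\kappa$ so that the subjects not covered by Lemma 5 have mass at most $w$. Remove them from the groups, and then discard the groups of mass less than $w$. The remaining groups contain at least $(1-\eta)N$ subjects.

Now add any $k$ points of $K$. For large $N$, each remaining group has mass at least $w/2$ in the enlarged sample, and by Lemma 5 it has diameter at most $\sigma$ at time $t_1$. By Lemma 3 it ends within one cluster, wherever the noise was put. If more than one group remains, choose one subject from each and merge these by Theorem 1. This establishes the second theorem.

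**Theorem 2.** *Let $f$ be smooth and $P\ge2$. For every $\eta\in(0,1)$ there is $N_0=N_0(f,K,\eta)$ with the following property. To every data set of $N\ge N_0$ subjects in $K$, one can add $2P-3$ points of $K$ so that one cluster contains at least $(1-\eta)N$ of the original subjects.*

## 5. Truncation

Now let $f$ be sharply truncated, and put $\beta=f(1)\in(0,1)$. Two steps of Section 4 fail. The update is discontinuous, and the edge of the range can tear apart an arbitrarily small group. We restore continuity by replacing noise points with rings. In place of Lemma 3, we show that the rings can regroup only a bounded number of times, however many rings there are.

Let $p\ge3$ and write $x=(z,x_\perp)\in R\times R^{p-1}$. We call $z$ the *height* of $x$, and $|x_\perp|$ its *radius*.

**Definition 3.** *A distribution is regular if it is invariant under orthogonal maps of $x_\perp$ and gives no mass to the axis $x_\perp=0$. A ring is the uniform distribution on the points of a given height and a given positive radius.*

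**Lemma 6.** *If $\mu_0$ is regular, then every $\mu_t$ is regular, and rings of positive mass remain rings. If $\mu_0^j\to\mu_0$ weakly within a fixed ball, then $\mu_t^j\to\mu_t$ for every $t$. Moreover, $\Phi^j_t(x_j)\to\Phi_t(x)$ whenever $x_j\to x$ and $x$ is a point of the support of $\mu_t$ off the axis.*

*Proof.* It suffices to treat one step. Let $x$ be as stated, and write $y^*=(z,-y_\perp)$ for $y=(z,y_\perp)$. By invariance,
$$d_0(x)\,\Phi_0(x)_\perp\cdot x_\perp=\tfrac12\int\big[f(|x-y|)-f(|x-y^*|)\big]\,y_\perp\cdot x_\perp\,d\mu_0(y).$$
The integrand is nonnegative, and it is positive for $y$ near $x$. So $\Phi_0(x)$ is off the axis. Since $\Phi_0$ commutes with the orthogonal maps of $x_\perp$, the first assertion follows.

Because $p\ge3$, the distance from $x$ to a random point of a ring has no atoms. As $\mu_0$ is a mixture of rings, the unit sphere about $x$ is $\mu_0$-null. Hence the integrals defining $\Phi_0^j(x_j)$ converge to those defining $\Phi_0(x)$. The extended continuous mapping theorem now gives $\mu_1^j\to\mu_1$. □

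**Lemma 7.** *Let a group $G$ have mass at least $m$, and put $\varepsilon'=2\varepsilon/(\beta m)$.*

*(a) If $x$ sees all of $G$, then omitting subjects outside $G$ of mass at most $\varepsilon$ changes $\Phi_t(x)$ by at most $\varepsilon'$.*

*(b) Suppose that $G$ has diameter $g\le1$ and sees outside mass at most $\varepsilon$. Then its image lies within $\varepsilon'$ of its convex hull and has diameter at most $(1-\beta)g+2\varepsilon'$.*

*Proof.* The omitted subjects carry a fraction at most $\varepsilon/(\beta m)$ of the weight, and all points averaged lie within 1 of $x$. This gives (a). An average over $G$ with weights in $[\beta,1]$ equals $\beta$ times the mean of $G$ plus $1-\beta$ times a point of its hull. Together with (a), this gives (b). □

We now fix the model. Let $\pi=\alpha\pi_1+(1-\alpha)\pi_2$ with $0<\alpha<1$. Here $\pi_1$ and $\pi_2$ are regular and are supported in the balls of radius $1/4$ about $(0,0)$ and $(D,0)$, with $D\ge2$. Let $0<\eta\le\beta^2/20$, and put
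$$J=\lceil2D\rceil+2,\qquad k=2J^J,\qquad h=\min\Big(\frac1{100k},\frac{\beta\eta^2}{50}\Big),\qquad m=\frac{\min(\alpha,1-\alpha)}2 .$$
Choose $t_0$ with $(1-\beta)^{t_0}\le h$. Let $\varepsilon\in(0,1/2]$ be so small that $t_0\varepsilon'\le h$ and $4\varepsilon'/\beta\le h$.

For $s\in[0,D]^k$, let $\nu_s$ be the equal mixture of $k+2$ rings of radius $1/8$ at heights $s_0=0,s_1,\dots,s_k,s_{k+1}=D$. Start from $\mu_0=(1-\varepsilon)\pi+\varepsilon\nu_s$. Each ring has mass $w=\varepsilon/(k+2)$. By Lemma 6, the height $z_i(t)$ of ring $i$ is continuous in $s$. All heights stay in $[-1/4,D+1/4]$, and all radii stay at most $1/4$.

Write $a_t=z_0(t)$ and $b_t=z_{k+1}(t)$. Let $G_1$ consist of the first cluster and ring 0, and let $G_2$ consist of the second cluster and ring $k+1$. Let $\tau\le\infty$ be the first time at which $b_t-a_t\le1+3h$.

Our aim is to contradict the following assumption.

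(A) *For every $s$ and $t$, every open ball of radius $\eta$ has $\mu_t$-mass at most $1-\eta$.*

**Lemma 8.** *(a) We have $\tau>t_0$. For $t_0\le t<\tau$, the groups $G_1$ and $G_2$ have diameter at most $h$, and all heights lie in $[a_t-0.6,\,b_t+0.6]$.*

*(b) Under (A), $b_t-a_t\ge1/2$ for all $t$. If $\tau<\infty$, the rings fall into two fixed classes, within each of which heights differ by at most $22h$ at all times $t\ge\tau$.*

*Proof.* (a) By Lemma 7, up to time $t_0$ the two groups stay within $1/4+h$ of their initial centers, so they do not see each other and $\tau>t_0$. As long as they do not see each other, their diameters are at most $(1-\beta)^t/2+2\varepsilon'/\beta$. This is at most $h$ for $t\ge t_0$. By induction they do not see each other before $\tau$, and for $t_0\le t<\tau$ each of $a_t,b_t$ changes by at most $2h$ in the next step.

The bound on heights holds at $t_0$. Suppose that it holds at a time $t<\tau$. A point of height above $a_t+0.9$ lands above $a_t-0.1$. Any other point sees all of $G_1$, so by Lemma 7(a) it lands at height at least $a_t-h-\varepsilon'$. Thus the lower bound holds at $t+1$. The upper bound is symmetric.

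(b) We may assume $\tau<\infty$. Then $b_\tau-a_\tau>1-h$ and $b_{\tau-1}-a_{\tau-1}\le1+7h$. At time $\tau-1$ every point has height within $0.6$ of $a_{\tau-1}$ or $b_{\tau-1}$, so it sees all of $G_1$ or all of $G_2$. It therefore lands within $\varepsilon'$ of the hull of $G_1\cup G_2$. Hence, from time $\tau$ on, all points lie in a fixed cylinder about the axis of radius $2h$ and length $1+11h$.

Call a point *low* if it is at distance less than $22h$ from the bottom of this cylinder. Define *high* points in the same way from the top, and call the others *central*. Two points see each other unless one is low and the other is high.

By (A), mass at least $\eta$ lies at least $\eta/2$ above the bottom. A point that is not low sees all this mass, so it lands at least $\beta\eta^2/2\ge22h$ above the bottom. Thus a point that is not low never becomes low. Likewise, a point that is not high never becomes high.

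A central ring would therefore remain central and be seen by every point. The diameter of the whole support would then shrink by the factor $1-\beta w$ at each step, contrary to (A). So each ring stays low or stays high. Ring 0 is low and ring $k+1$ is high, which proves (b). □

Put $\delta_*=\beta w^2h^2/4$, and consider a $\delta_*$-quiet time. Each ring sees all of itself. Its own contribution to $I_t$ shows that its radius is at most $h/2$. By Jensen's inequality, its points move by at most $(I_t/(\beta w^2))^{1/2}\le h/2$ in the next step.

Two rings with $|z_i-z_j|\le1-h$ then see each other entirely and contribute at least $\beta w^2|z_i-z_j|^2$ to $I_t$. Hence the rings are partitioned into at most $J$ *blocks*. Heights differ by at most $h/2$ within a block, and by more than $1-h$ between blocks. If $t$ and $t+1$ are both $\delta_*$-quiet, their partitions agree.

The next lemma is the main step.

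**Lemma 9.** *There is $\delta\in(0,\delta_*]$ such that, for every $s$, at most $J$ different partitions occur at the $\delta$-quiet times in $[t_0,\tau)$.*

*Proof.* **Step 1. The number of blocks does not increase.** At a $\delta_*$-quiet time in $[t_0,\tau)$, divide the system at every gap between consecutive blocks that exceeds $1+2h$. By Lemma 8(a), such a gap contains an empty slab of width greater than 1, so the pieces never interact again. A piece with $c$ blocks spans heights of length at most $c-1+3ch$. This is less than the length $c(1-h)$ needed for $c+1$ blocks. So no later $\delta_*$-quiet time has more blocks.

It now suffices to find $\delta$ such that $\delta$-quiet times in $[t_0,\tau)$ with equally many blocks have the same partition. Suppose that there is none. Then there are $\delta_j\to0$, processes indexed by $j$, and $\delta_j$-quiet times $t_j<t_j'$ in $[t_0,\tau)$ with different partitions into $n$ blocks. We may take $n$ independent of $j$. All $\delta_*$-quiet times between $t_j$ and $t_j'$ have $n$ blocks, and some time $u_j$ between them is not $\delta_*$-quiet.

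**Step 2. A limiting process.** Shift $u_j$ to time 0. Freeze the $j$th process before $t_j$ and after $t'_j$, so that it is defined at all integer times. Let $Q_j$ be the law of the trajectory of a random subject, together with a label for its cluster or ring. These laws live on a compact metrizable space.

Along a subsequence, $Q_j$ converges weakly to a law $Q$. We may also assume that, for every $t$, the measures $f(|X_t(\omega)-X_t(\omega')|)\,dQ_j\,dQ_j$ converge. Their limits have the form $W_t\,dQ\,dQ$, where $W_t$ is symmetric with values in $[0,1]$. We have $W_t\ge\beta$ at distances less than 1, and $W_t=0$ at distances greater than 1. Null sets are ignored below.

The update rule passes to the limit as
$$\int W_t(\omega,\omega')\,\big(X_{t+1}(\omega)-X_t(\omega')\big)\,dQ(\omega')=0.\tag{5}$$
Indeed, integrate the corresponding expression for $Q_j$ against a continuous function of $\omega$. The result is zero at unfrozen steps and $O(\sqrt{\delta_j})$ at frozen ones. The activities converge to $I_t=\iint W_t\,|X_t(\omega)-X_t(\omega')|^2$. By Lemma 1,
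$$I_0\ge\delta_*,\qquad I_t\to0\ \text{ as }t\to\pm\infty.\tag{6}$$
The bounds of Lemma 8(a) also persist.

Every subject is within $1/2$ of all points of some ring, namely its own ring, ring 0 or ring $k+1$. Thus $\int W_t(\omega,\cdot)\,dQ\ge\beta w$. Since rings are centered on the axis, we also have $\beta w\int|X_{t,\perp}|^2dQ\le I_t$. By (5), the largest radius at time $t+1$ is at most $(\beta w)^{-1}\int|X_{t,\perp}|\,dQ$, which tends to 0 as $t\to-\infty$. The largest radius is nonincreasing in time, so it is always 0.

The limit therefore lives on the line, and we write $Z_t$ for the height. Rings are now points of mass $w$, and every subject is within $h$ of one. For large $|t|$ they form $n$ blocks. By (6), the widths of these blocks tend to 0, and the gaps between them are at least 1 for large $|t|$. The partition is constant at all sufficiently early times.

**Step 3. The lowest point.** Call a group of positive mass *autonomous* if $W_t$ vanishes between it and its complement for all $t$. For such a group, let $\ell_t$ be the essential infimum of $Z_t$, and let
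$$V_t=\int_{\{Z_t<\ell_t+1\}}(Z_t-\ell_t)\,dQ\le1,$$
the integral being taken over the group.

A subject below $\ell_t+1/2$ gives weight at least $\beta$ to all of $[\ell_t,\ell_t+1)$, so it lands at least $\beta V_t$ above $\ell_t$. Any other subject has a ring within $h$, so it lands at least $\beta w/4$ above $\ell_t$. Hence
$$\ell_{t+1}-\ell_t\ge\tfrac14\beta wV_t.\tag{7}$$
In particular, $\sum_tV_t<\infty$. For the whole system, $a_t-\ell_t\le0.6$, so $a_t-\ell_t\le V_t/w\to0$ as $t\to-\infty$. The same holds for $b_t$ and the highest point.

**Step 4. The early gaps.** We claim that, for each gap between consecutive early blocks, one of the following holds.

(i) Its upper limit as $t\to-\infty$ is at most 1.

(ii) The subjects on its two sides are more than 1 apart at arbitrarily early times, and hence at all times.

If $n=2$, then (ii) holds because $b_t-a_t\ge1+3h$. Let $n\ge3$. Rings 0 and $k+1$ lie in the first and last blocks, so the claim is immediate for all gaps except the first and the last. By symmetry, we treat the first. The difficulty there is that a very small part of $G_1$ might reach across the gap.

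Let $L$ consist of $G_1$ and the first block. Let $y_t$ be the lowest height in the second block, and put $g_t=y_t-\ell_t-1$, where $\ell_t$ and $V_t$ refer to the whole system. If (i) fails, then $\limsup_{t\to-\infty}g_t=2c$ for some $c>0$.

At early times $L$ lies in $[\ell_t,\ell_t+1)$. When $g_t>0$, the part of $L$ within distance 1 of the other subjects has mass at most $V_t/g_t$. So (5) gives
$$g_{t+1}\ge g_t-\frac{V_t}{\beta wg_t}-(\ell_{t+1}-\ell_t).$$
Both $V_t$ and $\ell_{t+1}-\ell_t$ are summable. Starting from arbitrarily early times with $g_t\ge3c/2$, we conclude that $g_t\ge c$ at all sufficiently early times.

Let $H_t$ be the part of $L$ at heights at least $\ell_t+c$. At early times, a subject of $L\setminus H_t$ interacts only with $L$, and it lands at most $V_t/(\beta w)<c/2$ above $\ell_t$. Therefore $H_{t+1}\subseteq H_t$. But $Q(H_t)\le V_t/c\to0$ as $t\to-\infty$, so $H_t$ is null at all early times. All of $L$ then lies below $\ell_t+c/2$ at early times, and (ii) holds.

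**Step 5. The limit does not move.** The gaps of type (ii) divide the system into autonomous parts. Consider a part with $n'$ early blocks. We claim that its length is at most $n'-1$ at all times.

If $n'=1$, its length contracts by the factor $1-\beta$ at every early step, so it is 0. If $n'\ge2$, Steps 3 and 4 show that the upper limit of its length as $t\to-\infty$ is at most $n'-1$. The length is nonincreasing, and the claim follows.

At late times the gaps are at least 1, so this part holds at most $n'$ blocks. The total is still $n$, so it holds exactly $n'$. Consequently its endpoints never move. Calling them $\ell$ and $\ell+n'-1$, its late blocks sit exactly at $\ell,\ell+1,\dots,\ell+n'-1$.

By (7), the part never has mass in $(\ell,\ell+1)$. A subject at $\ell$ has a ring at $\ell$, so it lands in $[\ell,\ell+1)$, and therefore at $\ell$. By (5), it gives no weight to subjects elsewhere. By symmetry of $W_t$, they give no weight to it.

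So the subjects at $\ell$ form a fixed autonomous group. The remaining subjects of the part, if any, form an autonomous group in $[\ell+1,\infty)$. Its infimum is nondecreasing and equals $\ell+1$ at late times, so it is constant. Repeating the argument shows that $W_t$ vanishes between distinct positions. Thus $I_0=0$, which contradicts (6). □

Assume (A). For an integer $T$, let a bar denote the average over the times $0\le t<T$, and consider the continuous functions
$$F_i(s)=\bar z_i-\bar a-\frac{i}{k+1}(\bar b-\bar a),\qquad 1\le i\le k.$$
If $s_i=0$, ring $i$ coincides with ring 0 at all times, so $F_i<0$ by Lemma 8(b). If $s_i=D$, then $F_i>0$ in the same way. The Poincaré–Miranda theorem (Miranda, 1940) states that continuous functions on a cube with these signs on opposite faces have a common zero. At such a zero,
$$|\bar z_i-\bar z_j|\ge\frac1{2(k+1)}\qquad(0\le i<j\le k+1).\tag{8}$$

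On the other hand, there are more than $2J^J$ rings. So two of them share a block in every partition of Lemma 9 and, if $\tau<\infty$, share a class in Lemma 8(b). Their heights differ by at most $22h$ at all but $t_0+C_0/\delta^2$ times. This number does not depend on $s$ or $T$. Since $22h<1/(2(k+1))$, we contradict (8) for large $T$.

Hence (A) is false. For some $s$ and $t$, an open ball of radius $\eta$ has $\mu_t$-mass greater than $1-\eta$. By Lemma 6, this remains true for all initial distributions in a weak neighborhood of $\mu_0$ within the hull of the two balls. We may therefore smooth $\nu_s$ slightly into a density, and then pass to the empirical distribution of a large sample.

In that sample, let $G$ be the subjects in the ball at time $t$. Apply Lemma 7(b) with $m=1/2$ and outside mass $\eta$. The diameter of $G$ remains at most $2\eta+8\eta/\beta^2\le1/2$ at all later times. Its members thus keep mutual weights at least $\beta$. Since $I_t\to0$, their mutual distances tend to 0. The restriction to small $\eta$ loses nothing, and we arrive at the third theorem.

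**Theorem 3.** *Let $p\ge3$, and let $f$ be sharply truncated, for example (2) with any $r$ and $\lambda$. Let $\pi$ be a mixture, with positive weights, of two regular distributions supported in balls of radius $r/4$ whose centers lie on the axis at any distance $D\ge2r$.*

*For every $\eta\in(0,1)$ and every sufficiently small $\varepsilon>0$, there is a distribution $\nu$ with a density, supported in the convex hull of the two balls, with the following property. For independent observations from $(1-\varepsilon)\pi+\varepsilon\nu$, almost surely for all large $N$, SUP applied to the first $N$ observations puts more than $(1-\eta)N$ of them into one cluster.*

## 6. Conclusion

Averaging makes each step of SUP insensitive to a few points, but it does not protect the final clusters. With a smooth proximity function, the number of noise points needed for breakdown is bounded in terms of the region occupied by the data. For two point masses it is the same as for single linkage. In the setting of Theorem 3, sharp truncation does not restore a positive breakdown proportion.

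These results do not conflict with the simulations of Chen and Shiu. The harmful placements include an open set, but we have no lower bound on its size, and uniform noise may hit it very rarely. The merging is also slow. In the setting of Theorem 3, Lemma 7 shows that any noise of small mass $\varepsilon$ needs at least a constant multiple of $1/\varepsilon$ steps to bring the clusters into contact. A limit on the number of iterations therefore gives a protection that running to convergence does not.

For sharply truncated functions we have not treated dimensions one and two, or clusters without axial symmetry, and we do not know how many noise points are needed as a function of $N$. Constant weights, and continuous functions with a corner at $r$, are not covered by our theorems.

## REFERENCES

Ackerman, M., Ben-David, S., Loker, D. and Sabato, S. (2013), *Clustering oligarchies.* In Proceedings of the Sixteenth International Conference on Artificial Intelligence and Statistics.

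Biggio, B., Rieck, K., Ariu, D., Wressnegger, C., Corona, I., Giacinto, G. and Roli, F. (2014), *Poisoning behavioral malware clustering.* In Proceedings of the ACM Workshop on Artificial Intelligence and Security.

Blondel, V. D., Hendrickx, J. M. and Tsitsiklis, J. N. (2009), *On Krause's multi-agent consensus model with state-dependent connectivity.* IEEE Transactions on Automatic Control **54**, 2586-2597. Extended version, arXiv:0807.2028.

Chen, T.-L. (2015), *On the convergence and consistency of the blurring mean-shift process.* Annals of the Institute of Statistical Mathematics **67**, 157-176.

Chen, T.-L., Hsieh, D.-N., Hung, H., Tu, I.-P., Wu, P.-S., Wu, Y.-M., Chang, W.-H. and Huang, S.-Y. (2014), *γ-SUP: a clustering algorithm for cryo-electron microscopy images of asymmetric particles.* Annals of Applied Statistics **8**, 259-285.

Chen, T.-L. and Shiu, S.-Y. (2007), *A new clustering algorithm based on self-updating process.* In JSM Proceedings, Statistical Computing Section.

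Cheng, Y. (1995), *Mean shift, mode seeking, and clustering.* IEEE Transactions on Pattern Analysis and Machine Intelligence **17**, 790-799.

Hegselmann, R. and Krause, U. (2002), *Opinion dynamics and bounded confidence: models, analysis and simulation.* Journal of Artificial Societies and Social Simulation **5**(3).

Hennig, C. (2008), *Dissolution point and isolation robustness: robustness criteria for general cluster analysis methods.* Journal of Multivariate Analysis **99**, 1154-1176.

Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929), *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe.* Fundamenta Mathematicae **14**, 132-137.

Kurz, S. (2015), *Optimal control of the freezing time in the Hegselmann-Krause dynamics.* Journal of Difference Equations and Applications **21**, 633-648.

Miranda, C. (1940), *Un'osservazione su un teorema di Brouwer.* Bollettino dell'Unione Matematica Italiana (2) **3**, 5-7.

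Shiu, S.-Y. and Chen, T.-L. (2016), *On the strengths of the self-updating process clustering algorithm.* Journal of Statistical Computation and Simulation **86**, 1010-1031.

Ważewski, T. (1947), *Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires.* Annales de la Société Polonaise de Mathématique **20**, 279-313.

Yamasaki, R. and Tanaka, T. (2024), *Convergence analysis of blurring mean shift.* arXiv:2402.15146.
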